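\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{The Cost of Delay and Loss in Distributed Nonconvex Optimization: A Minimax Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the time needed to find an $\eps$-stationary point of a nonconvex sum whose components are held by $K$ asynchronous nodes. Node $k$ has its own smoothness constant $L_k$, computation time $c_k$, round-trip delay $T_k$ and delivery probability $p_k$. Apart from the time needed to hear from every node once, the minimax time over all randomized algorithms is $\Theta((\Lambda+\Omega)\Delta/\eps^2)$, where $\Delta$ is the initial optimality gap. Limited throughput, whether due to computation or to loss, costs $\Omega=(\sum_k L_k^2c_k^2/p_k^2)^{1/2}$. Delay costs an explicit quantity $\Lambda$, which is at most $2\sum_kL_kT_k$ and can be smaller by an unbounded factor. The upper bound is attained by a non-blocking aggregated gradient method that evaluates gradients at predicted iterates. The lower bound comes from a new family of hard problems in which all time scales act at once. We also find which per-component gradient budgets suffice for an incremental algorithm. In particular, the optimal number of gradient evaluations for a nonconvex finite sum with unequal smoothness constants is $\Theta(K+(\sum_kL_k^{2/3})^{3/2}\Delta/\eps^2)$.
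\end{abstract}

\section{Introduction}
This paper is about the problem
\begin{align}\label{eq:problem}
\min_{x}\quad f(x):=\sum_{k=1}^{K}g_k(x)+h(x),
\end{align}
where each $g_k$ has an $L_k$-Lipschitz gradient and need not be convex, and $h$ is a convex function that may be nonsmooth and may encode constraints. Only node $k$ can evaluate $g_k$. A master node has to find a nearly stationary point from the replies that reach it. We ask how long this must take.

Hong \cite{hong14} singled out two sources of asynchrony in this setting, namely nodes of unequal speed and links that delay or drop messages, and proved that a proximal ADMM converges in the presence of both. That analysis merges the two sources into one bound on the age of each gradient, and it requires a penalty larger than $L_k$ times the square of this bound. It leaves open the complexity of the method and the case of unbounded ages. Behind these questions lies a more basic one: what does each slow node and each bad link cost when the algorithm is as good as it can be?

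Much of the work that follows the classical theory \cite{bt89} concerns the convergence of particular methods. Examples are asynchronous ADMM with exact local steps \cite{chang16}, delay-free stepsizes for convex problems \cite{mishchenko20}, and delay-adaptive stepsizes for nonconvex ones \cite{wu22}. Lower bounds for a single delayed oracle appear in \cite{woodworth18,arjevani20}. Optimal time complexities for nodes of unequal speed were obtained in \cite{tyurin23time}; see \cite{maranjyan26,tyurin26gap} for recent developments. When the nodes hold different functions, the bound of \cite{tyurin23time} contains the time of the slowest node multiplied by the smoothness constant of the whole objective. This cannot be avoided if the slowest node may hold all the curvature. It does not settle the question when the constants $L_k$ are specified, as they are in \cite{hong14}.

A second line of work treats \eqref{eq:problem} as a finite sum and counts gradient evaluations. We quote the coefficient of $\Delta/\eps^2$, where $\Delta$ is the initial gap. The ADMM-type method of \cite{nestt16} needs $(\sum_k\sqrt{L_k})^2$. Recursive gradient estimators \cite{sarah17,spider18,page21}, combined with importance sampling \cite{tyurin22sampling}, need $\sqrt K\sum_kL_k$. They also handle nodes that all take part with the same probability \cite{dashapp23}. The factor $\sqrt K$ is optimal under mean-square smoothness \cite{spider18,zhou19}. For components that are individually smooth with a common constant, tight bounds for higher-order methods were recently proved in \cite{wu26}, by hiding each stage of a hard function across many components. We know of no matching bounds for unequal constants, let alone for unequal delays and loss rates.

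We show that for every such network the minimax time is
\begin{align}\label{eq:headline}
\Theta\Big(t_0+(\Lambda+\Omega)\frac{\Delta}{\eps^2}\Big),\qquad
\Omega:=\Big(\sum_{k=1}^K\frac{L_k^2c_k^2}{p_k^2}\Big)^{1/2},
\end{align}
with universal constants (Theorem~\ref{thm:main}). Here $t_0$ is the time needed to hear from all nodes once, and $c_k/p_k$ is the mean spacing between replies from node $k$. The quantity $\Lambda$, defined in \eqref{eq:Lambda}, depends only on the $L_k$ and on the round-trip delays $T_k$.

Formula \eqref{eq:headline} says that the age of a gradient is not the right measure of asynchrony. Gaps between replies add in quadrature over the nodes. Delays add linearly over nodes with comparable delay, but they hardly add at all over different time scales. For instance, suppose that the $L_k$ are equal and the $k$-th node needs time $K/k$ per reply. The largest delay is then $K$ and the mean delay is of order $\log K$, whereas the optimal slowdown is of exact order $\sqrt{\log\log K}$. As a by-product we obtain the optimal gradient complexity of \eqref{eq:problem} for arbitrary $L_1,\dots,L_K$ (Corollary~\ref{cor:incremental}).

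\section{The Prediction-Based Framework}
\subsection{Preliminary}\label{sec:model}
Time is divided into slots. Node $k$ is described by integers $1\le c_k\le T_k$ and a probability $p_k\in(0,1]$, which have the following meaning.
\begin{itemize}
\item[a)] Successive requests from the master to node $k$ are at least $c_k$ slots apart. A request names at most twelve points.
\item[b)] The reply consists of the values and gradients of $g_k$ at these points. It arrives $T_k$ slots after the request was sent.
\item[c)] Each exchange succeeds with probability $p_k$, independently of everything else. Otherwise nothing arrives.
\end{itemize}
Twelve is the number of points that our algorithm uses, and any larger constant gives the same results. The master knows $h$, the initial point $x^0$ and all the parameters. It may use randomization and unlimited computation.

At most $n_k(t):=\max\{0,1+\lfloor (t-T_k)/c_k\rfloor\}\le t/c_k$ requests to node $k$ can be answered by time $t$. The \emph{start-up time} is the median time needed to hear from everybody:
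\begin{align}\label{eq:t0}
t_0:=\min\Big\{t:\ \prod_{k=1}^K\big(1-(1-p_k)^{n_k(t)}\big)\ge\frac12\Big\},\qquad 0^0:=1.
\end{align}

Next we sort the nodes by delay. For $j\ge0$, \emph{class} $j$ consists of the nodes with $2^{j-1}<T_k\le2^j$. Put
\begin{align*}
L:=\sum_{k=1}^KL_k,\qquad W_j:=\sum_{k\text{ in class }j}L_k,\qquad A_j:=2^jW_j .
\end{align*}
Call a set of consecutive nonnegative integers a \emph{run}, and define
\begin{align}\label{eq:Lambda}
\Lambda:=\max_{\nu\ge0}\ \max_{I_1,\dots,I_{2^\nu}}\ \min_{1\le l\le2^\nu}\Big(\sum_{j\in I_l}A_j^2\Big)^{1/2},
\end{align}
where $\nu$ is an integer and $I_1,\dots,I_{2^\nu}$ are disjoint runs of length at most $\nu+1$. Thus $\Lambda$ is the cost $A_j$ of the worst class, unless there are exponentially many heavy runs. If $m$ classes are nonempty, then only $2^\nu\le m$ matters, and
\begin{align}\label{eq:Lambda_bounds}
\frac L2\le\max_jA_j\le\Lambda\le\sqrt{1+\log_2m}\;\max_jA_j,\qquad \Lambda\le2\sum_kL_kT_k .
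\end{align}

Our starting point is the algorithm of \cite{hong14}. Write $\prox_{h/\rho}(x)$ for the minimizer of $h(\cdot)+\frac\rho2\|\cdot-x\|^2$. After its local and dual variables are eliminated, that algorithm becomes
\begin{align}\label{eq:step}
x^{t+1}=\prox_{h/\rho}\Big(x^t-\frac1\rho\sum_{k=1}^KG_k^t\Big).
\end{align}
Here $\rho$ is the total penalty, and $G_k^t$ is twice the gradient stored for node $k$ at time $t$, minus the one stored at time $t-1$. So the dual update already performs a one-step extrapolation. We keep \eqref{eq:step} and match the extrapolation to the delay and the loss rate of each node.

\subsection{The Proposed Algorithm}
For a node $k$ in class $j$ let $\tau_k:=2^{j+1}$, so that $\tau_k\ge T_k+c_k$. Define the predicted iterate and the predicted gradient
\begin{align}
\hat x_k^t&:=2x^{t-\tau_k}-x^{t-2\tau_k},\nonumber\\
\phi_k^t&:=\nabla g_k(\hat x_k^t)+\nabla g_k(x^{t-\tau_k})-\nabla g_k(\hat x_k^{t-\tau_k}).\label{eq:phi}
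\end{align}
The last two terms add back the prediction error made $\tau_k$ slots earlier. The three points in \eqref{eq:phi} are known at time $t-\tau_k$, so the delay does not prevent $\phi_k^t$ from reaching the master in time.

The node cannot deliver $\phi_k^t$ for every $t$, so we estimate this sequence from samples. The $i$-th \emph{window} of node $k$ is the set of slots $\{(i-1)c_k+1,\dots,ic_k\}$, $i\ge1$. The method is stated below.

\begin{center}
\fbox{\begin{minipage}{5.8in}\small
\smallskip
\centerline{\bf Algorithm 1. The Predicted Aggregated Gradient Method}
\smallskip
S0) Obtain $\nabla g_k(x^0)$ from every node and reset the clock to $0$. Put $x^t=x^0$ for $t\le0$, and $u_k^0=G_k^0=\nabla g_k(x^0)$.

S1) For each node $k$ and window $i$, draw a slot $U=U_k^i$ uniformly from the window. At time $ic_k-\tau_k$, request the twelve gradients that make up $\phi_k^t$ for $t\in\{(i-1)c_k,\,ic_k,\,U-1,\,U\}$. Let $B_k^i=1$ if the reply arrives, and $B_k^i=0$ otherwise.

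S2) If $B_k^i=0$, keep $u_k^i=u_k^{i-1}$. If $B_k^i=1$, store
\begin{align*}
u_k^i=\phi_k^{(i-1)c_k}+\frac1{p_k}\big(\phi_k^{ic_k}-\phi_k^{(i-1)c_k}\big).
\end{align*}
S3) For each slot $t$ in window $i$ of node $k$, put
\begin{align*}
G_k^t=u_k^{i-1}+\frac{c_kB_k^i}{p_k}\,\mathbf 1\{U\le t\}\,\big(\phi_k^{U}-\phi_k^{U-1}\big).
\end{align*}
S4) In every slot $t\ge0$, compute $x^{t+1}$ by \eqref{eq:step}.
\smallskip
\end{minipage}}
\end{center}

If the sending time in S1 is negative, all the points equal $x^0$ and the master simulates the exchange by itself.

\begin{remark}
{\it (No Waiting)} The reply for window $i$ is due at time $ic_k-\tau_k+T_k\le(i-1)c_k$, before the window begins. After S0 the master therefore never waits and never asks for a retransmission.
\end{remark}

\begin{remark}
{\it (Origin of the Ingredients)} Gradients at reflected points are used in \cite{malitsky15}, and predicted weights are used in pipelined training \cite{kosson21}. The correction in \eqref{eq:phi} is a form of error feedback. Step S3 is a SARAH-type estimator \cite{sarah17}. Step S2 is the recursion of \cite{dasha23}, with the lossy link as the compressor and $p_k$ as the momentum. What matters here is that every node has its own prediction horizon and its own momentum. This makes the errors of different nodes, and of different time scales, orthogonal or nearly so.
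\end{remark}

\section{Convergence Analysis}\label{sec:upper}
We work under the following conditions.

\smallskip\noindent{\bf Assumption A.}
\begin{itemize}
\item[A1.] (The Functions) Each $\nabla g_k$ is $L_k$-Lipschitz on the whole Euclidean space, with $L_k>0$. The function $h$ is proper, closed and convex, and $f(x^0)-\inf f\le\Delta<\infty$.
\item[A2.] (The Network) The nodes and links obey a)--c) of Section~\ref{sec:model}.
\item[A3.] (The Penalty) $\rho=2\Gamma$, where $\Gamma:=23\Lambda+19\Omega$.
\end{itemize}
Write $g:=\sum_kg_k$ and $\partial f:=\nabla g+\partial h$. A point $x$ is \emph{$\eps$-stationary} if $\dist(0,\partial f(x))\le\eps$.

Fix a horizon $n$. For the analysis we freeze the iterates by setting $x^t:=x^n$ for $t>n$, and we define all other quantities for all times by the same formulas. For a sequence of vectors $v=(v^t)_{t\in\mathbb Z}$ let $\|v\|_2^2:=\sum_t\|v^t\|^2$, and let $D$ be the shift $(Dv)^t:=v^{t-1}$, which is unitary for this norm. The sequence of steps $d:=(I-D)x$ is supported on $\{1,\dots,n\}$. It takes finitely many values, so $\E\|d\|_2^2<\infty$.

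We begin with the error caused by sampling and loss.

\begin{lemma}\label{lem:sampling}
Under Assumption A,
\begin{align*}
\sum_{t\ge0}\E\Big\|\sum_{k}(G_k^t-\phi_k^t)\Big\|^2\le343\,\Omega^2\,\E\|d\|_2^2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Order the pairs $(k,i)$ by the time $(i-1)c_k$, breaking ties by $k$. Let $\mathcal F_{k,i}$ be generated by the variables $(B,U)$ of all pairs that precede $(k,i)$. For $t\le ic_k$, the vector $\phi_k^t$ depends only on iterates up to time $ic_k-\tau_k\le(i-1)c_k$, and these depend only on windows that begin earlier than window $(k,i)$. So these $\phi_k^t$, and also $u_k^{i-1}$, are $\mathcal F_{k,i}$-measurable. The pair $(B_k^i,U_k^i)$ is independent of $\mathcal F_{k,i}$.

Fix $k$ and drop it from the notation. Put $\delta^t:=\phi^t-\phi^{t-1}$, $\bar\delta_i:=\phi^{ic}-\phi^{(i-1)c}$ and $E_i:=u^i-\phi^{ic}$. Then $E_0=0$, and S2 gives
\begin{align}\label{eq:E}
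E_i=(1-B^i)E_{i-1}+\Big(\frac{B^i}p-1\Big)\bar\delta_i
=(1-p)E_{i-1}+(B^i-p)\Big(\frac{\bar\delta_i}p-E_{i-1}\Big).
\end{align}
For $t$ in window $i$, S3 gives $G^t-\phi^t=E_{i-1}+\omega^t$, where
\begin{align*}
\omega^t:=\frac{cB^i}p\mathbf 1\{U\le t\}\,\delta^U-(\phi^t-\phi^{(i-1)c}).
\end{align*}
Both $\omega^t$ and the last term of \eqref{eq:E} have mean zero given $\mathcal F_{k,i}$. Unrolling \eqref{eq:E} shows that $G_k^t-\phi_k^t$ is a linear combination, with deterministic coefficients, of martingale differences attached to the pairs $(k,\cdot)$. Hence the errors of different nodes are orthogonal:
\begin{align}\label{eq:orth}
\E\Big\|\sum_k(G_k^t-\phi_k^t)\Big\|^2=\sum_k\E\|G_k^t-\phi_k^t\|^2 .
\end{align}

It remains to bound the error of one node. By \eqref{eq:E} and the inequality $\|a-b\|^2\le(1+\frac p2)\|a\|^2+(1+\frac2p)\|b\|^2$,
\begin{align*}
\E\|E_i\|^2&=(1-p)\E\|E_{i-1}-\bar\delta_i\|^2+\frac{(1-p)^2}p\E\|\bar\delta_i\|^2
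\le\Big(1-\frac p2\Big)\E\|E_{i-1}\|^2+\frac3p\E\|\bar\delta_i\|^2 .
\end{align*}
Therefore $\sum_i\E\|E_i\|^2\le6p^{-2}\sum_i\E\|\bar\delta_i\|^2\le6cp^{-2}\E\|\delta\|_2^2$. Moreover $\E\|\omega^t\|^2\le\frac cp\sum_s\E\|\delta^s\|^2$, where $s$ ranges over the window of $t$. A window has $c$ slots, and $E_{i-1}$ is orthogonal to $\omega^t$, so
\begin{align*}
\sum_{t\ge0}\E\|G^t-\phi^t\|^2\le\Big(\frac{6c^2}{p^2}+\frac{c^2}p\Big)\E\|\delta\|_2^2\le\frac{7c^2}{p^2}\E\|\delta\|_2^2 .
\end{align*}
Finally $\|(I-D)\hat x_k\|_2\le3\|d\|_2$, so \eqref{eq:phi} gives $\|\delta\|_2\le7L_k\|d\|_2$. Summing over $k$ with \eqref{eq:orth} proves the lemma.
\end{IEEEproof}

The next lemma treats the error caused by delay. It holds for every realization. Its proof is an almost-orthogonality argument of Littlewood--Paley type: the prediction error of class $j$ varies slowly, and the correction in \eqref{eq:phi} removes its low frequencies.

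\begin{lemma}\label{lem:prediction}
Under Assumption A,
\begin{align*}
\sum_t\Big\|\nabla g(x^t)-\sum_k\phi_k^t\Big\|^2\le512\,\Lambda^2\|d\|_2^2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
For $j\ge0$ let $D_j:=D^{2^{j+1}}$, and define the finitely supported sequences
\begin{align*}
v_j:=2^{-(j+1)}(I-D_j)x,\qquad e_j^t:=\sum_{k\text{ in class }j}\big(\nabla g_k(x^t)-\nabla g_k(\hat x_k^t)\big),\qquad r_j:=(I-D_j)e_j .
\end{align*}
By \eqref{eq:phi}, we have to bound $\|\sum_jr_j\|_2^2$.

Let $\mu_j:=\|(I-D_j)v_j\|_2$. Since $v_{j+1}=\frac12(I+D_j)v_j$, the parallelogram law gives $\mu_j^2=4\|v_j\|_2^2-4\|v_{j+1}\|_2^2$. Also $\|v_0\|_2\le\|d\|_2$. Hence
\begin{align}\label{eq:square}
\sum_j\mu_j^2\le4\|d\|_2^2 .
\end{align}
For $k$ in class $j$ we have $x-\hat x_k=(I-D_j)^2x$. Assumption A1 therefore yields
\begin{align*}
\|e_j\|_2\le2A_j\mu_j,\qquad\|r_j\|_2\le4A_j\mu_j,\qquad\|(I-D)r_j\|_2\le2\|(I-D)e_j\|_2\le8W_j\|d\|_2 .
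\end{align*}
For $i<j$, moving $I-D_i$ across the inner product gives
\begin{align}\label{eq:cross}
|\langle r_i,r_j\rangle|\le\|e_i\|_2\cdot2^{i+1}\|(I-D)r_j\|_2\le32\,\Lambda\,A_i\mu_i\,2^{i-j}\|d\|_2 .
\end{align}

Now scan $j=0,1,2,\dots$, and close the current run as soon as the sum of $A_j^2$ over it exceeds $\Lambda^2$. This produces runs $I_1,I_2,\dots$, all closed except the last, which is infinite. Each satisfies $\sum_{j\in I_l}A_j^2\le2\Lambda^2$. By \eqref{eq:Lambda}, fewer than $2^\nu$ closed runs have length $\nu+1$. Thus
\begin{align}\label{eq:kraft}
\sum_{I_l\text{ closed}}4^{-|I_l|}\le\sum_{\nu\ge0}2^\nu4^{-\nu-1}=\frac12 .
\end{align}
Put $\bar\mu_l:=(\sum_{j\in I_l}\mu_j^2)^{1/2}$ and $\bar r_l:=\sum_{j\in I_l}r_j$. The Cauchy--Schwarz inequality gives $\sum_{j\in I_l}A_j\mu_j\le\sqrt2\Lambda\bar\mu_l$. With \eqref{eq:square} it follows that $\sum_l\|\bar r_l\|_2^2\le128\Lambda^2\|d\|_2^2$. In the expansion of $\|\sum_l\bar r_l\|_2^2$, pairs of equal or adjacent runs therefore contribute at most $384\Lambda^2\|d\|_2^2$.

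If $i\in I_l$ and $j$ lies beyond $I_{l+1}$, then $I_{l+1}$ is closed and $j-i>|I_{l+1}|$. By \eqref{eq:cross}, and then by \eqref{eq:square} and \eqref{eq:kraft}, the remaining pairs contribute at most
\begin{align*}
64\sqrt2\,\Lambda^2\|d\|_2\sum_{l:\,I_{l+1}\text{ closed}}\bar\mu_l\,2^{-|I_{l+1}|}\le128\Lambda^2\|d\|_2^2 .
\end{align*}
The two contributions add up to the stated bound.
\end{IEEEproof}

The two lemmas reduce the analysis to the usual descent argument.

\begin{theorem}\label{thm:upper}
Under Assumption A, the iterates of Algorithm 1 satisfy
\begin{align}\label{eq:rate}
\sum_{t=1}^\infty\E\,\dist^2\big(0,\partial f(x^t)\big)\le10\,\Gamma\Delta .
\end{align}
In particular, $\dist(0,\partial f(x^t))\to0$ almost surely.
\end{theorem}
\begin{IEEEproof}
Let $G^t:=\sum_kG_k^t$ and $e^t:=\nabla g(x^t)-G^t$. By Lemmas~\ref{lem:sampling} and~\ref{lem:prediction} and Minkowski's inequality, $\sum_{t=0}^{n-1}\E\|e^t\|^2\le\Gamma^2\E\|d\|_2^2$. For $0\le t<n$, the optimality condition of \eqref{eq:step} is $-G^t-\rho d^{t+1}\in\partial h(x^{t+1})$. Together with A1 it gives
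\begin{align*}
f(x^{t+1})&\le f(x^t)-\Big(\rho-\frac L2\Big)\|d^{t+1}\|^2+\langle e^t,d^{t+1}\rangle,\\
\dist\big(0,\partial f(x^{t+1})\big)&\le(\rho+L)\|d^{t+1}\|+\|e^t\| .
\end{align*}
Summing the first inequality and taking expectations yields $(\Gamma-L/2)\E\|d\|_2^2\le\Delta$. By the second one, the first $n$ terms of \eqref{eq:rate} add up to at most $(3\Gamma+L)^2\Delta/(\Gamma-L/2)$. This is at most $10\Gamma\Delta$, because $L\le2\Lambda\le2\Gamma/23$. The first $n$ iterates do not depend on the horizon, so we may let $n\to\infty$.
\end{IEEEproof}

\begin{remark}
{\it (Unbounded Delays)} When $p_k<1$, the age of the stored information is unbounded. Theorem~\ref{thm:upper} also covers independent random round-trip times with any known law for each node. One fixes a deadline $T_k\ge c_k$ that is met with positive probability $p_k$, and treats late replies as lost. No moment condition is needed.
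\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now show that no algorithm does better. We say that an algorithm \emph{succeeds} if, in every dimension and on every problem satisfying A1, it outputs an $\eps$-stationary point with probability at least $4/5$. Besides algorithms for the network of Section~\ref{sec:model}, we consider \emph{incremental} algorithms. These repeatedly choose an index $k$ and a point, and immediately receive the value and gradient of $g_k$ there. The number of evaluations of $g_k$ is denoted by $X_k$. All problems in this section have $h=0$ and $x^0=0$.

\subsection{The Setup}
As in \cite{woodworth16,carmon20}, the hard problem contains a chain of $n$ hidden coordinates, here called \emph{tokens}, which have to be discovered in order. Gates that depend on several coordinates appear in \cite{tyurin25}. Our construction has three further features.

First, a scalar \emph{counter} $s$ follows the front of the chain. It moves a distance $\ell$ during $\ell$ stages, whereas the tokens move only a distance of order $\sqrt\ell$. Second, the gate to the next token opens only if enough \emph{passwords} are known. Each password is held by particular nodes, and it is replaced as the counter advances. Third, a password may be readable only with a \emph{key} that the chain reveals shortly before the password is needed. This prevents the master from requesting it far in advance.

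The construction has the following parameters.

\smallskip\noindent{\bf Assumption B.}
\begin{itemize}
\item[B1.] (Families) There are finitely many \emph{families} $\alpha$, with integer lengths $\ell_\alpha\ge1$ and weights $a_\alpha>0$ such that $\sum_\alpha a_\alpha^2=1$.
\item[B2.] (Sources) The families are disjoint finite sets of \emph{sources} $e$. A source $e\in\alpha$ has a strength $b_e>0$ and a range $r_e$, with $\sum_{e\in\alpha}b_e=a_\alpha$ and $a_\alpha\le r_e\le\ell_\alpha$. Put $\beta_e:=\sqrt{a_\alpha b_e}$, so that $\sum_e\beta_e^2=1$. Some sources are \emph{keyed}. For these, $\ell'_e:=r_e/\beta_e$ is an integer multiple of $\ell_\alpha$.
\item[B3.] (Owners) The sources are owned by disjoint sets of nodes. If $W(e)$ is the sum of $L_k$ over the owners of $e$, then $b_e/r_e\le W(e)/L$.
\end{itemize}

We fix five scalar functions. The step $\psi$ is $C^2$, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and satisfies $0\le\psi'\le2$. The plateau $\chi(u):=\psi(2u+1)\psi(3-2u)$ equals $1$ on $[0,1]$ and vanishes outside $[-\frac12,\frac32]$. The function $S$ is $C^2$ and odd, satisfies $0\le S'\le1$, equals $u$ on $[-3,3]$, and is constant on $[4,\infty)$. We put $P:=S+4\in[0,8]$ and $H(u):=\int_{-\infty}^u\max\{0,1-|u'|\}\,du'$. An integer $i$ is \emph{active} at $u$ if $u-i\in(-1,2)$. At most three integers are active at $u$, and for all others $\chi(\cdot-i)$ vanishes near $u$.

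The vector $v=(v_\iota)$ of hidden coordinates consists of
\begin{itemize}
\item the tokens $z_1,\dots,z_n$, with the convention $z_0:=4$;
\item the passwords $w_{\alpha,j}$, for $0\le j\le(n-1)/\ell_\alpha$;
\item the keys $\kappa_{e,J}$, for keyed $e$ and $1\le J\le(n-1)/\ell'_e$.
\end{itemize}
The passwords \emph{of stage} $i\in\{0,\dots,n-1\}$ are the $w_{\alpha,\lfloor i/\ell_\alpha\rfloor}$, one for each family. The gate of stage $i$ is
\begin{align*}
\gamma_i(w):=\psi\big(4Q_i(w)-1\big),\qquad Q_i(w):=\sum_\alpha a_\alpha^2\,\psi\big(4w_{\alpha,\lfloor i/\ell_\alpha\rfloor}/a_\alpha-1\big).
\end{align*}
With a universal constant $M_0$ to be chosen below, the part shared by all nodes is
\begin{align}
\Psi(s,v):={}&-2M_0\sum_{i=1}^n\psi(z_i-2)H(s-i)-4\sum_{i=1}^{n-1}\psi(z_{i+1}-1)P(z_i)\nonumber\\
&-4\sum_{i=0}^{n-1}\chi(s-i)\gamma_i(w)\psi(z_i-1)P(z_{i+1})
-4\sum_{e,J}\beta_e^2P\Big(\frac{\kappa_{e,J}}{r_e}\Big)\sum_{i=(J-1)\ell'_e+1}^{J\ell'_e}\psi(z_i-1).\label{eq:Psi}
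\end{align}
The part that belongs to a source $e\in\alpha$ is
\begin{align}\label{eq:q}
q_e(s,v):=-b_er_e\sum_j\chi(s/\ell_\alpha-j)\,\pi_{e,j}\,S(w_{\alpha,j}/r_e).
\end{align}
Here $\pi_{e,j}:=\psi(\kappa_{e,J}/r_e-1)$ if $e$ is keyed and $J:=\lfloor j\ell_\alpha/\ell'_e\rfloor\ge1$. In all other cases $\pi_{e,j}:=1$. Finally, let $V(0)=0$ and $V'(s)=1-2\sum_{i\le0}H'(s-i)$. Let $\lambda_\iota=1$ for tokens and passwords, and $\lambda_\iota=1/\ell'_e$ for the keys of $e$. Put
\begin{align*}
F_0(s,v):=M_0V(s)+\frac12\sum_\iota\lambda_\iota v_\iota^2,\qquad F:=F_0+\Psi+\sum_eq_e .
\end{align*}

\begin{lemma}\label{lem:hard}
Let $\eps_0:=1/25$. There are universal constants $M_0,M\ge1$ such that the following holds under Assumption B for all $n\ge1$.
\begin{enumerate}
\item $\nabla F_0$ and $\nabla\Psi$ are $M$-Lipschitz, and $\nabla q_e$ is $(Mb_e/r_e)$-Lipschitz.
\item $F(0)=0$, and $F_0+\zeta(\Psi+\sum_eq_e)\ge-Mn$ for every $\zeta\in[0,1]$.
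\item If $\|\nabla F(s,v)\|\le\eps_0$, then $z_n>1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We prove part 3) first, since it determines $M_0$. Note that $\|\nabla Q_i\|\le8$ and that $\nabla^2Q_i$ is diagonal with entries of the form $16\psi''$. So $\gamma_i$ has universally bounded first and second derivatives. Suppose that $\|\nabla F\|\le\eps_0$ and $z_n\le1$.

\emph{Step 1: the counter is at a boundary between high and low tokens.} The vector $\nabla_wF-w$ comes from at most three gates and from the $q_e$. The latter contribute at most $a_\alpha$ to the entry $(\alpha,j)$, and only for the at most three $j$ active at $s/\ell_\alpha$. So $\|w\|$ is bounded by a universal constant. The derivative of $\sum_eq_e$ in $s$ is at most $\sup|\chi'|\sum_\alpha\sum_{j\text{ active}}a_\alpha|w_{\alpha,j}|\le\sqrt3\sup|\chi'|\,\|w\|$ in absolute value. The derivative in $s$ of the third sum in \eqref{eq:Psi} is bounded as well. Extend the tokens by $z_i:=4$ for $i\le0$ and $z_i:=0$ for $i>n$. We obtain
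\begin{align*}
|\partial_sF-M_0(1-2\bar\psi)|\le C,\qquad\bar\psi:=\sum_{i\in\mathbb Z}\psi(z_i-2)H'(s-i),
\end{align*}
with a universal $C$ that does not depend on $M_0$. Choose $M_0:=C+1$. Then $0<\bar\psi<1$. From now on let $i:=\lfloor s\rfloor$. As $\bar\psi$ is a convex combination of $\psi(z_i-2)$ and $\psi(z_{i+1}-2)$,
\begin{align}\label{eq:front}
\max\{z_i,z_{i+1}\}>2,\qquad\min\{z_i,z_{i+1}\}<3 .
\end{align}
Since $z_n\le1$, this forces $0\le i\le n-1$.

\emph{Step 2: the earlier tokens are high.} Every term of $\Psi$ is nonincreasing in every hidden coordinate, and every term of $q_e$ is nonincreasing in the passwords. Suppose that a token $z$ occurs in a term $-4P(z)$ whose other factors equal one. Then $z>3$, because otherwise $\partial_zF\le z-4P'(z)\le-1$. Applied to the second sum in \eqref{eq:Psi}, this gives
\begin{align}\label{eq:back}
z_{l+1}\ge2\ \Longrightarrow\ z_l>3\qquad(0\le l\le n-1).
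\end{align}
Together with \eqref{eq:front}, it shows that $z_0,\dots,z_i>2$.

\emph{Step 3: most keys are high.} Each password satisfies $\partial_wF\le w$, and hence $w\ge-\eps_0$. By \eqref{eq:q}, the derivative of $q_e$ in any key is then at most $6\eps_0b_e/r_e$. Call $e\in\alpha$ \emph{off} if $\pi_{e,\lfloor i/\ell_\alpha\rfloor}<1$. In that case the key $\kappa=\kappa_{e,J}$ with $J=\lfloor i/\ell'_e\rfloor$ is below $2r_e$. By Step 2, all $\ell'_e$ token factors attached to this key in \eqref{eq:Psi} equal one. Using $r_e=\beta_e\ell'_e$, we get
\begin{align*}
\partial_\kappa F\le\beta_e\Big(\frac\kappa{r_e}-4P'\Big(\frac\kappa{r_e}\Big)\Big)+6\eps_0\frac{b_e}{r_e}\le-\beta_e+6\eps_0\frac{b_e}{r_e}.
\end{align*}
By B3, $\sum_eb_e/r_e\le1$. Hence $\sum_{e\text{ off}}\beta_e^2\le(7\eps_0)^2$.

\emph{Step 4: the gate is open.} Call $\alpha$ \emph{weak} if its sources that are off have total strength above $a_\alpha/4$. Since $\beta_e^2=a_\alpha b_e$, Step 3 gives $\sum_{\alpha\text{ weak}}a_\alpha^2\le196\eps_0^2$. Now let $\alpha$ be a family that is not weak, and suppose that its password $w$ of stage $i$ is below $a_\alpha/2$. The corresponding factor $\chi$ in \eqref{eq:q} equals one. If $w\ge-a_\alpha$, then $S'(w/r_e)=1$ for all $e\in\alpha$, so $\partial_wF\le w-\frac34a_\alpha\le-a_\alpha/4$. If $w<-a_\alpha$, then $\partial_wF\le w\le-a_\alpha/4$ as well. So such families satisfy $\sum a_\alpha^2\le16\eps_0^2$. Consequently $Q_i\ge1-212\eps_0^2\ge\frac12$ and $\gamma_i=1$.

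The third sum in \eqref{eq:Psi} now contains $-4P(z_{i+1})$ with all other factors equal to one. Thus $z_{i+1}>3$, and $z_i>3$ by \eqref{eq:back}. This contradicts \eqref{eq:front} and proves part 3).

For part 1), all the functions are $C^1$, and they are $C^2$ away from integer values of $s$. It suffices to bound their second derivatives along a direction $(\dot s,\dot v)$. For $F_0$ this is immediate. In the first sum of \eqref{eq:Psi}, the $i$-th term contributes $O(\dot z_i^2)$, and at most two terms contribute a further $O(\dot s^2)$. In the second sum each token occurs at most twice. The third sum has at most three active terms. In the fourth sum, the term $(e,J,i)$ contributes $O(\beta_e^2(\dot z_i^2+\dot\kappa_{e,J}^2/r_e^2))$. These contributions add up to $O(\|\dot v\|^2)$, because $\sum_e\beta_e^2=1$ and $\beta_e^2\ell'_e/r_e^2=1/\ell'_e\le1$. Each of the at most three active terms of $q_e$ is $b_er_e$ times a fixed function of $s/\ell_\alpha-j$, $\kappa/r_e$ and $w/r_e$ with bounded derivatives. Since $r_e\le\ell_\alpha$, its Hessian is $O(b_e/r_e)$.

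For part 2), $F(0)=0$ by inspection. We have $V\ge-\frac14$ and $0\ge\Psi\ge-(2M_0+64)n-96$. Also
\begin{align*}
\frac12\|w\|^2-\sum_e|q_e|\ge\sum_\alpha\sum_{j\text{ active}}\Big(\frac12w_{\alpha,j}^2-a_\alpha|w_{\alpha,j}|\Big)\ge-\frac32 .
\end{align*}
Adding these bounds finishes the proof.
\end{IEEEproof}

We next hide the coordinates and distribute $F$ among the nodes. Give each hidden coordinate $\iota$ its own block of variables $y_\iota\in\R^N$ and an independent, uniformly distributed unit vector $\xi_\iota\in\R^N$. Put $v_\iota:=\langle\xi_\iota,y_\iota\rangle$, $y:=(y_\iota)$ and $\zeta(y):=\psi(2-\|y\|/R)$. Define
\begin{align*}
\tilde g_k(s,y):=\frac{L_k}L\Big(M_0V(s)+\frac12\sum_\iota\lambda_\iota\|y_\iota\|^2+\zeta(y)\Psi(s,v)\Big)+\frac{L_k}{W(e)}\zeta(y)q_e(s,v),
\end{align*}
where the last term is present only if node $k$ owns a source $e$. Let $\tilde g:=\sum_k\tilde g_k$.

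The functions $\Psi$ and $q_e$ and their gradients are bounded. The first two derivatives of $\zeta$ are $O(1/R)$ and $O(1/R^2)$. We can therefore fix $R$, independently of $N$ and of the $\xi_\iota$, so that $\nabla\tilde g_k$ is $(4ML_k/L)$-Lipschitz and $\|\nabla\tilde g\|>\eps_0$ whenever $\|y\|\ge R$. For $\|y\|<R$, projecting onto the $\xi_\iota$ shows that $\|\nabla\tilde g(s,y)\|\ge\|\nabla F(s,v)\|$.

Let $C_0:=4M^2/\eps_0^2$. From now on we assume that $L\Delta\ge C_0\eps^2$, and we set
\begin{align}\label{eq:scale}
n:=\Big\lfloor\frac{L\Delta}{C_0\eps^2}\Big\rfloor\ge\frac{L\Delta}{2C_0\eps^2},\qquad
\eta:=\frac{4M\eps}{\eps_0L},\qquad g_k(x):=\frac{\eps\eta}{\eps_0}\,\tilde g_k(x/\eta).
\end{align}
By Lemma~\ref{lem:hard}, these functions satisfy A1, and every $\eps$-stationary point $x=\eta(s,y)$ has $\|y\|<R$ and $z_n>1$.

To follow the progress of an algorithm we maintain a set of \emph{known} hidden coordinates, which is empty at first. The known tokens will always be $z_1,\dots,z_r$ for some $r\ge0$. Suppose that a point $\eta(s,y)$ is sent to node $k$ at a time when the known set is $\cK$ and contains $r$ tokens. When the reply arrives, the following coordinates become known:
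\begin{itemize}
\item[R1.] the token $z_{r+1}$, if $r<n$ and the passwords of stage $r$ that lie in $\cK$ satisfy $\sum a_\alpha^2>1/4$;
\item[R2.] every key $\kappa_{e,J}$ with $(J-1)\ell'_e+1\le r$;
\item[R3.] if $k$ owns $e\in\alpha$, every password $w_{\alpha,j}$ such that $j$ is active at $s/\ell_\alpha$ and $\pi_{e,j}$ involves no key outside $\cK$.
\end{itemize}

\begin{lemma}\label{lem:hidden}
For every integer $Q$ there is an $N$ with the following property. For every algorithm, the probability that it produces at most $Q$ points (requested points and output together) and outputs an $\eps$-stationary point of \eqref{eq:scale} while $z_n$ is not known is at most $1/10$.
\end{lemma}
\begin{IEEEproof}
Let $\delta:=\min_\alpha a_\alpha/8$. Call a point \emph{regular} if $\|y\|>2R$, or if $|v_\iota|\le\delta$ for all $\iota$ outside the set $\cK$ known when the point is produced. A regular $\eps$-stationary output has $z_n>1>\delta$, so $z_n$ is known. It is therefore enough to show that the first $Q$ points are regular with probability at least $9/10$.

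Consider a point sent to node $k$, and let $\cK^+$ be $\cK$ together with the coordinates added by R1--R3. In the region where $|v_\iota|<2\delta$ for all $\iota\notin\cK$, every factor $\psi$ of a single coordinate outside $\cK$ vanishes. Such a coordinate can then enter \eqref{eq:Psi} and \eqref{eq:q} only through $P$ or $S$. The first two sums of \eqref{eq:Psi} involve only known tokens. The third can involve $z_{r+1}$, but $\gamma_r$ vanishes unless the condition in R1 holds. The fourth involves only keys covered by R2. Near the given value of $s$, the function $q_e$ involves only passwords covered by R3. Hence the reply at a regular point does not change if $\xi_\iota$ is replaced by $0$ for all $\iota\notin\cK^+$. (For $\|y\|>2R$ the reply does not depend on the $\xi_\iota$ at all.)

Now run the algorithm with all replies computed after this replacement. In this modified run, a vector $\xi_\iota$ is first read when $\iota$ becomes known. So, given the history, the vectors that have not been read are uniformly distributed. For a point with $\|y\|\le2R$ and an unknown $\iota$, Markov's inequality bounds the probability of $|v_\iota|>\delta$ by $4R^2/(N\delta^2)$. By a union bound, for large $N$ the first $Q$ points of the modified run are regular with probability at least $9/10$. On this event, induction shows that the true run produces the same first $Q$ points with the same known sets.
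\end{IEEEproof}

\subsection{The Results}
We treat the three terms of \eqref{eq:headline} one at a time. The first lemma uses passwords without keys.

\begin{lemma}\label{lem:budget}
Let $N_1,\dots,N_K>0$ and $\sigma:=(\sum_kL_k^2/N_k^2)^{1/2}$. Suppose that an incremental algorithm succeeds, and that on every problem
\begin{align}\label{eq:budget}
\E\sum_k\frac{L_k^2}{N_k^3}X_k\le\sigma^2 .
\end{align}
This is the case, in particular, if $\E X_k\le N_k$ for all $k$. Then $\sigma\le192L/n$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\sigma>192L/n$. Let $\mathcal S:=\{k:N_k\le n/48\}$ and $\bar\sigma:=(\sum_{k\in\mathcal S}L_k^2/N_k^2)^{1/2}$. Then $\bar\sigma\ge\sigma-48L/n\ge\frac34\sigma$. For each $k\in\mathcal S$ create a family with a single unkeyed source, owned by node $k$, and put
\begin{align*}
a_k=b_k:=\frac{L_k}{N_k\bar\sigma},\qquad\ell_k=r_k:=\Big\lfloor\frac n{48N_k}\Big\rfloor\ge\frac n{96N_k}.
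\end{align*}
Then $b_k/r_k\le96L_k/(n\bar\sigma)\le L_k/L$, so Assumption B holds.

If $z_n$ becomes known, then by R1 the known passwords of each of the $n$ stages satisfy $\sum a_k^2>1/4$. By R3 at most $3X_k$ passwords of family $k$ become known, and each of them serves at most $\ell_k$ stages. So $3\sum_{k\in\mathcal S}a_k^2\ell_kX_k>n/4$. By \eqref{eq:budget}, the expectation of the left side is at most $\frac{3n}{48}\sigma^2/\bar\sigma^2\le n/8$. Hence $z_n$ becomes known with probability at most $1/2$.

By \eqref{eq:budget} there is also a $Q$, independent of the dimension, such that more than $Q$ points are produced with probability at most $1/10$. Lemma~\ref{lem:hidden} now bounds the probability of an $\eps$-stationary output by $\frac12+\frac1{10}+\frac1{10}<\frac45$. This is an average over the $\xi_\iota$, so the algorithm fails on some problem, which is a contradiction.
\end{IEEEproof}

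The second lemma uses keys. It does not rely on any limit on the throughput.

\begin{lemma}\label{lem:delay}
If an algorithm for the network succeeds by time $t$, then $t\ge n\Lambda/(32L)$.
\end{lemma}
\begin{IEEEproof}
Take $\nu$ and $2^\nu$ runs that attain \eqref{eq:Lambda}. Let $\theta\in[4L/\Lambda,8L/\Lambda)$ be a power of two, possibly with a negative exponent. We turn each run into a family. Split it into two runs of length at most $\nu/2+1$, and keep one for which $\sigma':=(\sum_jA_j^2)^{1/2}\ge\Lambda/\sqrt2$. From this run delete every $j$ with $\theta2^jA_j<\sigma'$. A deleted index has $A_j^2=W_j2^jA_j\le W_j\sigma'/\theta$, so the deleted squares add up to at most $L\sigma'/\theta\le\sigma'^2/2$. The remaining set $\alpha$ therefore satisfies
\begin{align}\label{eq:pruned}
\sigma_\alpha:=\Big(\sum_{j\in\alpha}A_j^2\Big)^{1/2}\ge\frac\Lambda2,\qquad\theta2^jA_j\ge\sigma_\alpha\quad(j\in\alpha).
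\end{align}
Make each $j\in\alpha$ a keyed source, owned by class $j$. With $a:=2^{-\nu/2}$, put
\begin{align*}
a_\alpha:=a,\quad b_j:=\frac{aA_j^2}{\sigma_\alpha^2},\quad\beta_j=\frac{aA_j}{\sigma_\alpha},\quad\ell'_j:=\theta2^j,\quad r_j:=\beta_j\ell'_j,\quad\ell_\alpha:=\min_{j\in\alpha}\ell'_j .
\end{align*}
We check Assumption B. By \eqref{eq:pruned}, $r_j\ge a$ and $\ell'_j\ge1$. So the $\ell'_j$ are integer powers of two, and they are multiples of $\ell_\alpha$. Indices in $\alpha$ differ by at most $\nu/2$, so $r_j\le a\ell'_j\le\ell_\alpha$. Finally $b_j/r_j=W_j/(\theta\sigma_\alpha)\le W_j/L$.

Let $t(r)$ be the time at which $z_r$ becomes known, with $t(r):=0$ for $r\le0$. We claim that $t(r)\ge r/(4\theta)$, and we argue by induction on $r$. By R1, some password of stage $i$ is known by time $t(i+1)$. By R3, it came from an owner of some source $j$. If $J:=\lfloor i/\ell'_j\rfloor\ge1$, the request was sent after the key $\kappa_{j,J}$ became known. By R2 this was no earlier than $t((J-1)\ell'_j+1)\ge t(i+1-2\ell'_j)$. If $J=0$, then $t(i+1-2\ell'_j)=0$ and the same bound holds. The reply took more than $2^{j-1}=\ell'_j/(2\theta)$ slots. Therefore
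\begin{align*}
t(i+1)\ge\frac{i+1-2\ell'_j}{4\theta}+\frac{\ell'_j}{2\theta}=\frac{i+1}{4\theta},
\end{align*}
which proves the claim.

The algorithm produces at most $12K(t+1)+1$ points. If $t<n/(4\theta)$, then $z_n$ is not known at time $t$, and by Lemma~\ref{lem:hidden} the algorithm does not succeed. Since $\theta<8L/\Lambda$, the lemma follows.
\end{IEEEproof}

The third lemma accounts for the start-up time.

\begin{lemma}\label{lem:startup}
If an algorithm of either kind succeeds, then on some problem it hears from all $K$ nodes with probability at least $1/2$.
\end{lemma}
\begin{IEEEproof}
Let $\varsigma$ be a uniform random sign, and let $\omega_1,\dots,\omega_K$ be independent standard Gaussian variables with average $\bar\omega$. On $\R$, put
\begin{align*}
g_k(x):=\frac{L_k}2x^2+\Big(\frac{2\varsigma\eps}K+\mu(\omega_k-\bar\omega)\Big)x .
\end{align*}
The gap is $2\eps^2/L\le\Delta$, and every $\eps$-stationary point has sign $-\varsigma$. Let $\mathcal N$ be a proper subset of the nodes. Consider the event that exactly the nodes in $\mathcal N$ are heard and the output has a given sign. It depends on the problem only through the coefficients of these nodes. The vector $(\omega_k-\bar\omega)_{k\in\mathcal N}$ is a nondegenerate Gaussian. So the total variation distance between the laws of these coefficients under $\varsigma=1$ and $\varsigma=-1$ tends to zero as $\mu\to\infty$. If $q$ is the probability of hearing from all nodes, summing over $\mathcal N$ gives $\frac45\le q+\frac12(1-q)+o(1)$. Thus $q\ge\frac12$ for large $\mu$.
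\end{IEEEproof}

Together with Section~\ref{sec:upper}, these lemmas give the main result.

\begin{theorem}\label{thm:main}
There are universal constants $C_0,C_1,C_2>0$ with the following property. For every $K$, all parameters $(L_k,c_k,T_k,p_k)_{k\le K}$, and all $\Delta,\eps>0$ with $L\Delta\ge C_0\eps^2$, the least time $t^\star$ by which some randomized algorithm succeeds satisfies
\begin{align*}
C_1\Big(t_0+(\Lambda+\Omega)\frac\Delta{\eps^2}\Big)\le t^\star\le C_2\Big(t_0+(\Lambda+\Omega)\frac\Delta{\eps^2}\Big).
\end{align*}
The upper bound is attained by Algorithm 1. The lower bound holds already for $h=0$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, carry out S0 by polling the nodes for four periods of $t_0$ slots, with $n_k(t_0)$ requests to node $k$ in each period. By \eqref{eq:t0} this fails with probability at most $1/16$. Then compute $\lceil80\Gamma\Delta/\eps^2\rceil$ iterates and output one of them uniformly at random. By \eqref{eq:rate} and Markov's inequality, it fails to be $\eps$-stationary with probability at most $1/8$. The total failure probability is below $1/5$.

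For the lower bound, suppose that an algorithm succeeds by time $t$. The probability of hearing from all nodes by then is at most the product in \eqref{eq:t0}, so Lemma~\ref{lem:startup} gives $t\ge t_0$. Lemma~\ref{lem:delay} gives $t\ge n\Lambda/(32L)$. Finally, an incremental algorithm can simulate the network, evaluating only the replies that arrive by time $t$. It has $\E X_k\le12p_kt/c_k$. Lemma~\ref{lem:budget} then gives $\Omega/(12t)\le192L/n$. These three bounds and \eqref{eq:scale} prove the theorem.
\end{IEEEproof}

The same arguments settle the complexity of incremental algorithms.

\begin{corollary}\label{cor:incremental}
Let $L\Delta\ge C_0\eps^2$.
\begin{enumerate}
\item Let $N_1,\dots,N_K>0$ and $\sigma=(\sum_kL_k^2/N_k^2)^{1/2}$. If $\sigma\le\eps^2/(1600\Delta)$, then some incremental algorithm succeeds with $\E X_k\le1+12N_k$ for all $k$. Conversely, if some incremental algorithm succeeds with $\E X_k\le N_k$ for all $k$ on every problem, then $\sigma\le384C_0\eps^2/\Delta$ and $\min_kN_k\ge1/2$.
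\item The least worst-case expected number of evaluations of a successful incremental algorithm is
\begin{align*}
\Theta\Big(K+\Big(\sum_{k=1}^KL_k^{2/3}\Big)^{3/2}\frac\Delta{\eps^2}\Big).
\end{align*}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Evaluate each gradient at $x^0$. Then simulate $t$ steps of Algorithm 1 with $c_k=T_k=1$ and $p_k=N_k/t$, where $t\ge\max\{\max_kN_k,\,23L/\sigma\}$. Here $\Lambda=L$ and $\Omega=t\sigma$. By \eqref{eq:rate}, a random iterate has $\E\dist^2(0,\partial f)\le200\sigma\Delta\le\eps^2/8$. This proves the first claim of part 1). The converse follows from Lemmas~\ref{lem:budget} and~\ref{lem:startup}.

For part 2), let $Z:=\sum_kL_k^{2/3}$ and $N_k:=\bar NL_k^{2/3}/Z$. Then $\sum_kN_k=\bar N$ and $\sigma=Z^{3/2}/\bar N$, so part 1) gives the upper bound. For these $N_k$, condition \eqref{eq:budget} says exactly that $\E\sum_kX_k\le\bar N$. Lemma~\ref{lem:budget} then gives $\bar N\ge Z^{3/2}\Delta/(384C_0\eps^2)$, and Lemma~\ref{lem:startup} gives $\bar N\ge K/2$.
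\end{IEEEproof}

Table~\ref{tab:examples} evaluates Theorem~\ref{thm:main} on four networks. For comparison it also lists the time $t_0$ of one synchronous round and the average of $T_k+c_k/p_k$, which is the order of the mean age of the stored gradients.

\begin{table}[htb]
\caption{Orders of magnitude for $L_k=L/K$, with $K\ge4$ a power of two. Unless stated otherwise, $p_k=1$.}\label{tab:examples}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Network} & {\bf Synchronous round} & {\bf Mean age} & {\bf Optimal factor} $(\Lambda+\Omega)/L$\\
\hline\hline
$c_k=T_k=T$ for all $k$ & $T$ & $T$ & $T$\\
\hline
$c_1=T_1=T$, and $c_k=T_k=1$ for $k>1$ & $T$ & $1+T/K$ & $1+T/K$\\
\hline
$c_k=T_k=1$ and $p_k=p\le1/2$ & $(\log K)/p$ & $1/p$ & $1+1/(p\sqrt K)$\\
\hline
$c_k=T_k=\lceil K/k\rceil$ & $K$ & $\log K$ & $\sqrt{\log\log K}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
{\it (The Form of $\Lambda$)} In the last row of the table, $A_j=L$ for $1\le j\le\log_2K$, and $\Omega=\Theta(L)$. The maximum in \eqref{eq:Lambda} is reached when $\nu$ is of order $\log\log K$. So $\Lambda$ cannot be replaced in Theorem~\ref{thm:main} by $\max_jA_j$, by $(\sum_jA_j^2)^{1/2}$ or by $\sum_kL_kT_k$.
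\end{remark}

\begin{remark}
{\it (Comparison with Earlier Rates)} For equal $L_k$, Corollary~\ref{cor:incremental} gives the familiar factor $\sqrt K$, and the upper bound in the third row of the table agrees with \cite{dashapp23}. We do not claim these special cases as new. In general, $(\sum_kL_k^{2/3})^{3/2}$ never exceeds the coefficients $(\sum_k\sqrt{L_k})^2$ of \cite{nestt16} and $\sqrt K\sum_kL_k$ of \cite{tyurin22sampling}. For $L_k=k^{-3/2}$ both of those are of order $\sqrt K$, while the optimal coefficient is of order $(\log K)^{3/2}$.
\end{remark}

\section{Conclusion}
We have found the minimax time for problem \eqref{eq:problem} on a star network with arbitrary smoothness constants, computation times, delays and loss rates. Delay and limited throughput obey different laws, and one non-blocking method is optimal for both. The result has three limitations. The algorithm needs to know the network parameters, the losses are assumed to be independent, and the lower bound uses problems of high dimension. It would be of interest to learn the parameters during the run. Another open question is the minimax time for general random delays, where a fixed deadline gives an upper bound but discards the information in late replies.

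\end{document}
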